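# The Limits of Sound Hypothesis Testing for Structure Discovery in Undirected Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge of an undirected graphical model is commonly tested by asking whether an entry of the precision matrix vanishes. Call such a test *sound* if its level holds at the given sample size for every distribution, subject only to known ranges for some of the variables. We determine what sound tests can detect. Suppose first that the two endpoints of the edge are bounded and some conditioning variables are not. Then an edge is detectable exactly when Leamer's extreme bounds exclude zero. Against any other edge, the power never exceeds the level. Suppose next that all $p$ variables are bounded. Then, over well-conditioned alternatives, sound tests need order $p\log p$ observations, and beyond that point the smallest detectable effect has order $n^{-1/2}+p/n$. A randomized test attains these limits, and its p-value is exactly uniform under every null distribution, for every $n$ and $p$. It runs in polynomial time and is asymptotically efficient when $p=o(\sqrt n)$. Its main ingredient is a bounded U-statistic of order $O(p\log p)$ whose mean is an exact multiple of an inverse second-moment matrix.

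## 1. Introduction

The zeros of the precision matrix $\Theta=\Sigma^{-1}$ mark the pairs of variables that are uncorrelated after linear adjustment for all the others. For Gaussian data these are the missing edges of the conditional independence graph, and Fisher's test for them is exact. For other data its level can be badly wrong.

Bounliphone and Blaschko (2016) therefore sought an edge test that is sound at finite sample sizes, makes minimal assumptions, and runs in time linear in $n$. They combined U-statistics with Weyl's inequality to obtain a conservative threshold that grows with $p$; see also Popordanoska et al. (2022). Their argument uses the Gaussian limit of the sample covariance and a distribution-dependent constant. We ask what happens when their requirement is imposed literally: **which edges can a sound test detect, and from how many observations?**

Without any range restriction the answer is none, by the argument of Bahadur and Savage (1956); see Romano (2004) and Bertanha and Moreira (2020). Shah and Peters (2020) proved a related impossibility for conditional independence.

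Positive finite-sample results for regression coefficients place further assumptions on the null distribution. Gossner and Schlag (2013) assume a linear conditional mean. Lei and Bickel (2021) and Wen, Wang and Wang (2022) assume exchangeable errors. Closest to our setting, Derumigny, Girard and Guyonvarch (2025) obtain finite-sample validity and asymptotic efficiency, in fixed dimension and under known moment bounds. For a bounded mean, see Romano and Wolf (2000) and Martinez-Taboada and Ramdas (2026). McCormack (2025) characterizes the multinomial hypotheses that admit nontrivial unbiased tests.

In growing dimension, bias correction gives asymptotic root-$n$ inference under moment assumptions. Chang, Kuchibhotla and Rinaldo (2023) reach $p=o(n^{2/3})$ up to logarithms, and Chang and Kuchibhotla (2026) reach $p\log^2n=o(n)$.

Here the null distribution is restricted only by the declared ranges. Theorem 1 identifies the detectable edges. The criterion turns out to be the extreme bounds analysis of Chamberlain and Leamer (1976) and Leamer (1983), which was devised to measure sensitivity to priors and to model specification. Theorems 2 and 3 give matching lower and upper bounds when every variable is bounded. They show that soundness rules out uniform root-$n$ power once $p\gg\sqrt n$, whatever bias correction is used. They also show that an optimal test need not be conservative. To our knowledge, neither the characterization nor these rates were known.

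## 2. Preliminary definitions

We fix an edge $(i,j)$ and observe $n$ independent copies of $X\in\mathbb R^p$, where $p\ge3$. The covariance $\Sigma$ exists and is invertible.

**Table 1. Notation.**

| Notation | Description |
|---|---|
| $x,\ y,\ w$ | $X_i$, $X_j$, and the vector of the other coordinates |
| $z,\ S$ | $z=(1,w)\in\mathbb R^d$ with $d=p-1$, and $S=\mathbb E zz^T$ |
| $e,\ f$ | Population least squares residuals $x-\beta^Tz$ and $y-\gamma^Tz$ |
| $V$ | The $2\times2$ covariance matrix of $(e,f)$ |
| $\theta,\ \sigma^2$ | The partial covariance $\mathbb E[ef]$, and $\operatorname{Var}(ef)$ |
| $\alpha,\ L$ | The smallest eigenvalue of $\operatorname{Cov}(w)$, and $L=4p/\alpha$ |
| $N,\ \Phi$ | An independent standard normal variable and its distribution function |
| $c,\ C,\ C_\varepsilon$ | Positive constants, absolute or depending only on $\varepsilon$ |

### 2.1 Testing an edge

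Block inversion gives $\Theta_{ij}=-\theta/\det V$, so the null hypothesis $\Theta_{ij}=0$ is the same as $\theta=0$. An *edge* always means a nonzero entry of $\Theta$.

**Definition 1.** (Sound test) Declare each coordinate either *bounded* or *unrestricted*. The model consists of all laws with invertible covariance whose bounded coordinates lie in $[-1,1]$. A test, possibly randomized, is *sound* at level $\delta$ if it rejects with probability at most $\delta$ under every law in the model with $\theta=0$. It is *exactly calibrated* if this probability always equals $\delta$.

In the *bounded model* every coordinate is bounded. At every point of the cube we then have

$$z^TS^{-1}z=1+(w-\mathbb Ew)^T\operatorname{Cov}(w)^{-1}(w-\mathbb Ew)\le L,\qquad |e|,|f|\le2\sqrt L. \tag{2.1}$$

The second bound follows from the first because $\beta^TS\beta\le1$ and $\gamma^TS\gamma\le1$.

### 2.2 U-statistics and concentration

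The U-statistic of a kernel is its average over all ordered choices of distinct observations. It has the same mean as the kernel.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $M$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $B$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb EM$. Then

$$\mathbb P\{\lambda_{\min}(M)\le\mu_-/2\}\le de^{-\mu_-/(8B)},\qquad \mathbb P\{\lambda_{\max}(M)\ge2\mu_+\}\le de^{-\mu_+/(3B)}. \tag{2.2}$$

## 3. Structure Discovery with Sound Tests

We first characterize the detectable edges. We then prove lower bounds in the bounded model and construct a test that meets them.

### 3.1 Discovery with unrestricted conditioning variables

Let $x$ and $y$ be bounded, and split $w$ into its bounded part $w'$ and its unrestricted part $w''$. Let $V_0$ be the residual covariance matrix of $(x,y)$ after regression on $(1,w')$ alone, and let $\theta_0$ be its off-diagonal entry. Write $\Delta_x,\Delta_y\ge0$ for the diagonal entries of $V_0-V$.

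For a subspace $\mathcal V$, let $\theta_{\mathcal V}$ be the partial covariance given $w'$ and $\{v^Tw'':v\in\mathcal V\}$. Leamer's *extreme bounds* are its minimum and maximum over $\mathcal V$. They equal

$$\theta_\pm=\tfrac12\Big(\theta+\theta_0\pm\sqrt{\Delta_x\Delta_y}\Big). \tag{3.1}$$

To verify this, residualize $w''$ on $(1,w')$ and whiten it. Let $a$ and $b$ be its covariances with $x$ and $y$. Then $|a|^2=\Delta_x$, $|b|^2=\Delta_y$ and $a^Tb=\theta_0-\theta$. The values $\theta_{\mathcal V}$ are the numbers $\theta_0-a^T\Pi b$, where $\Pi$ ranges over orthogonal projections. The positive and negative eigenvalues of $(ab^T+ba^T)/2$ sum to $(a^Tb\pm|a||b|)/2$ respectively, which gives (3.1).

**Theorem 1.** (Detectable edges) *Let $x$ and $y$ be bounded.*

*(a) If $\theta_-\le0\le\theta_+$ under $P$, then every sound test has power at most $\delta$ at $P$, for every $n$.*

*(b) There is a sound test, computable in $O(np^2)$ operations, whose power tends to one at every other $P$.*

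*Proof.* (a) Choose $\mathcal V$ with $\theta_{\mathcal V}\le0$, and fix $\eta\in(0,1)$. Let $P_1$ be the mixture of $P$ with a point mass of weight $\eta$ at $(x,y,w)=(1,-1,\mathbb Ew)$. Its covariance is $(1-\eta)(\Sigma+\eta uu^T)$, where $u=(1-\mathbb Ex,-1-\mathbb Ey,0)$. Hence

$$\theta_{\mathcal V}(P_1)=(1-\eta)(\theta_{\mathcal V}+\eta u_1u_2)<0.$$

Next mix into $P_1$, again with weight $\eta$, the law of $\mathbb E_{P_1}X+tG$. Here $G$ is standard Gaussian on $\mathcal V^\perp$ within the unrestricted coordinates. The covariance becomes $(1-\eta)\operatorname{Cov}(P_1)+\eta t^2\Pi_{\mathcal V^\perp}$. The last term is a ridge penalty that forces the coefficients of $w''$ into $\mathcal V$ as $t\to\infty$. So $\theta$ tends to $(1-\eta)\theta_{\mathcal V}(P_1)<0$.

We have found a law $Q_-\ge(1-\eta)^2P$ with $\theta(Q_-)<0$. Starting from $\theta_+\ge0$ and the point $(1,1,\mathbb Ew)$ gives $Q_+\ge(1-\eta)^2P$ with $\theta(Q_+)>0$. By continuity, some mixture of $Q_-$ and $Q_+$ is a null law. It also dominates $(1-\eta)^2P$, so its covariance is invertible and the power at $P$ is at most $\delta(1-\eta)^{-2n}$. Let $\eta\to0$.

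(b) On half of the sample, fit $x$ and $y$ on $(1,w')$ by least squares. The fitted residual functions are bounded by $B$, defined as one plus the larger $\ell_1$ norm of the two coefficient vectors.

From the other half, form $m=\lfloor\sqrt{n/2}\rfloor$ blocks of size $m$. In block $l$, let $\bar V_l$ be the second-moment matrix of these fitted residuals. Let $\hat V_l$ be the residual second-moment matrix of a new least squares fit on all of $z$ within the block. Both use the divisor $m$. With $J=\operatorname{diag}(1,-1)$, reject when

$$\lambda_{\max}\Big(\frac1m\sum_{l}(\hat V_l-J\bar V_lJ)\Big)>4B^2\sqrt{\frac{2\log(6/\delta)}m}. \tag{3.2}$$

Condition on the first half. Least squares minimizes the residual matrix in the semidefinite order, in the sample as well as in the population. Thus

$$\mathbb E\hat V_l\preceq V\preceq V_0\preceq\mathbb E\bar V_l.$$

Under the null, $V=JVJ$, so the matrix in (3.2) has a negative semidefinite mean. The entries of $\hat V_l$ lie in $[-1,1]$ however large $w''$ is, so each summand has entries bounded by $2B^2$. Hoeffding's inequality for the three distinct entries, followed by Weyl's inequality, proves soundness.

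For a fixed $P$, the law of large numbers and bounded convergence give $\mathbb E\hat V_l\to V$. The coefficients fitted on the first half converge, so $\mathbb E\bar V_l\to V_0$ and the threshold tends to zero. The matrix in (3.2) therefore tends in probability to

$$V-JV_0J=\begin{pmatrix}-\Delta_x&\theta+\theta_0\\ \theta+\theta_0&-\Delta_y\end{pmatrix}.$$

This has a positive eigenvalue exactly when $(\theta+\theta_0)^2>\Delta_x\Delta_y$. By (3.1), that is the condition $0\notin[\theta_-,\theta_+]$. ∎

**Remark 1.** If $w''$ is nonempty, an exactly calibrated test has power $\delta$ everywhere. To see this, take $P_0$ for which $\theta$ and $\theta_0$ have opposite signs, and let $P$ be arbitrary. For small $t$, the proof of (a) shows that $(1-t)P_0+tP$ is a total variation limit of null laws, so the power there equals $\delta$. The power is a polynomial in $t$, hence constant.

### 3.2 Lower bounds for bounded variables

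In the bounded model $\theta_-=\theta_+=\theta$, so every edge is eventually detected. The next theorem limits how soon this can happen.

**Theorem 2.** (Lower bounds) *Let $p\ge10$, $0<\alpha_0\le1/4$ and $L_0=4p/\alpha_0$. Consider any sound test in the bounded model.*

*(a) For each $0<t\le1/48$, there is a law with $\alpha\ge\alpha_0$, $\sigma\le1$ and $|\theta|=t$ at which the power is at most*
$$\delta+Ct\min(\sqrt n,\ n/L_0).$$

*(b) There is a law with $\alpha\ge\alpha_0$, $\sigma\le1/(4\alpha_0)$ and $\theta\ge1/28$ at which the power is at most $\delta+Cp^{-1/4}$ whenever $n\le cL_0\log p$.*

*Proof.* Let $h$ be the largest power of 4 with $2h\le p-2$, so that $h\ge\max(4,p/10)$. Let $H_1,\dots,H_h$ be the rows of the $h\times h$ Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. They are orthogonal sign vectors, and all row and column sums equal $\sqrt h$.

Put $a=4\alpha_0$ and let $0\le\pi\le1/4$. With a fair sign and a uniform index $l$, generate $2h$ coordinates of $w$ and an auxiliary variable $s$ as follows.

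| Type | Probability | $(w_{1:h},\ w_{h+1:2h},\ s)$ |
|---|---|---|
| 1 | $1/2$ | $\pm(\sqrt a\,H_l,\ 0,\ 1)$ |
| 2 | $a/4$ | $\pm(0,\ H_l,\ 0)$ |
| 3 | $\pi$ | $\pm(\mathbf 1,\ \mathbf 1,\ 0)$ |
| 4 | the remainder | $(0,0,0)$ |

The other coordinates of $w$ are independent signs. Independently, let $r_1,r_2$ be fair signs with $\mathbb Er_1r_2=\nu\in(-1,1)$. Set $x=(s+r_1)/2$ and $y=(s+r_2)/2$, and call the resulting law $P_{\pi,\nu}$. Its covariance is invertible, and $\alpha\ge\alpha_0$.

Consider the regression of $s$ on $z$. In either group of $h$ coordinates, a coefficient component orthogonal to $\mathbf 1$ only adds to the loss. So the coefficients have the form $(b_1\mathbf 1,b_2\mathbf 1)/\sqrt{ah}$, and the residual variance is

$$v(\pi)=\min_{b_1,b_2}\Big\{\frac{(1-b_1)^2}2+\frac{b_2^2}4+\frac{\pi h}a(b_1+b_2)^2\Big\}=\frac{\pi h}{6\pi h+a}.$$

It follows that $\theta(P_{\pi,\nu})=(\nu+v(\pi))/4$.

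(a) Take $P=P_{0,-4t}$, which has $\theta=-t$ and $\sigma\le1/4$. We compare it with two null laws.

The first is $P_{0,0}$. The Kullback–Leibler divergence is at most $16t^2$ per observation, so the sample laws are within $3t\sqrt n$ in total variation.

The second is $P_{\pi,-4t}$ with $v(\pi)=4t$, that is, $\pi=4ta/\{h(1-24t)\}\le8ta/h$. These sample laws are within $n\pi\le Ctn/L_0$.

(b) Take $P=P_{1/4,0}$. Here $1/7\le v\le1/6$, so $\theta\ge1/28$. On types 1, 2 and 3, the residual of $s$ has absolute value $2v$, $4v/\sqrt a$ and $4v\sqrt{a/h}$ respectively. Thus $|e|,|f|\le a^{-1/2}$ and $\sigma\le1/a$.

Let $Q_l$ be $P$ conditioned on avoiding the type 2 points with index $l$. These points have total probability $b=\alpha_0/h$. Under $Q_l$,

$$s=\frac{\mathbf 1^Tw_{1:h}}{\sqrt{ah}}-\frac{H_l^Tw_{h+1:2h}}{\sqrt a},$$

so $\theta(Q_l)=0$. The covariance remains invertible, because the type 3 point supplies the missing direction.

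For $l\ne l'$, the product of the two likelihood ratios has mean $(1-2b)/(1-b)^2\le1$ under $P$. Therefore

$$\chi^2\Big(\frac1h\sum_lQ_l^{\otimes n}\ \Big\|\ P^{\otimes n}\Big)\le\frac{(1-b)^{-n}}h\le h^{-1/2}\qquad\text{if } n\le\frac{h\log h}{4\alpha_0}.$$

The total variation distance is then at most $h^{-1/4}$, which proves (b). ∎

### 3.3 Hypothesis test using a U-statistic for the inverse

The difficulty in testing $\theta=0$ is the matrix inverse in the definition of $\theta$. The following lemma estimates that inverse without bias, up to a common scalar, using bounded variables.

Weighting an inverse by a determinant is an idea from Dereziński and Mahoney (2019) and Dereziński, Warmuth and Hsu (2022). Products of matrices $I-\zeta\zeta^T$ appear in the Neumann series estimator of Agarwal, Bullins and Hazan (2017). We apply the determinant to such a product, which keeps the weight close to one.

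**Lemma 1.** (Bounded estimator of an inverse) *Let $0<\rho\le1$, $0<\varepsilon\le1/10$ and $k=\lceil64\rho^{-1}\log(p/\varepsilon)\rceil$. Observe $16k$ independent copies of a vector $\zeta$ in the unit ball of $\mathbb R^d$, with $\Gamma=\mathbb E\zeta\zeta^T$ unknown and invertible. Randomized procedures of cost $O(k^2d^3)$ compute a number $D$ and, for given $u,v\in\mathbb R^d$, a number $q(u,v)$, such that:*

1. *$0\le D\le1$ and $|q(u,v)|\le20|u||v|/\rho$ always;*
2. *$\mathbb E\,q(u,v)=\mathbb ED\cdot u^T\Gamma^{-1}v$;*
3. *$\mathbb ED\ge1-3\varepsilon$ if $\Gamma\succeq\rho I$.*

*Proof.* See Appendix A. ∎

Property 2 requires no quantitative lower bound on $\Gamma$. This is what will keep the level exact under nearly singular null laws.

The second lemma is a version of the heat equation hedge of Shafer and Vovk (2001). Martinez-Taboada and Ramdas (2026) use Gaussian hedging in a related way for bounded means.

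**Lemma 2.** (Hedging a p-value) *For $0<\varepsilon\le1/10$ there is a function $F(t,s,u)\ge0$ on $[0,1]\times\mathbb R\times[0,1]$ with the following properties.*

1. *$F(t,s,\cdot)$ is the density of a variable lying within $\varepsilon$ of $\Phi(s+\sqrt{1-t}\,N)$, and $F(0,0,\cdot)=1$.*
2. *$|\partial_sF|\le C_\varepsilon$, and $\int_{u_0}^1\partial_sF\,du\ge0$ for every $u_0$, with equality at $u_0=0$.*
3. *Let $s_l$ and $t_l$ be the partial sums of real numbers $\eta_l$ and of their squares. If $t_\tau\le1$, then*
$$\Big|1+\sum_{l\le\tau}\partial_sF(t_{l-1},s_{l-1},u)\,\eta_l-F(t_\tau,s_\tau,u)\Big|\le C_\varepsilon\max_{l\le\tau}|\eta_l|.$$

*Proof.* Let $\psi$ be a smooth, even, unimodal density supported in $[-\varepsilon,\varepsilon]$. Adding $\psi$-noise to $v\in[0,1]$ and reflecting at the endpoints gives the density

$$K(v,u)=\psi(u-v)+\psi(u+v)+\psi(2-u-v).$$

Set $F(t,s,u)=\mathbb E\,K(\Phi(s+\sqrt{1-t}\,N),u)$. Since $K$ is symmetric, it preserves the uniform law. This proves property 1.

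By unimodality,

$$\partial_v\int_{u_0}^1K(v,u)\,du=\psi(u_0-v)-\psi(u_0+v)-\psi(2-u_0-v)\ge0,$$

with equality at $u_0=0$. The first four $s$-derivatives of $F$ are bounded by $C_\varepsilon$. This proves property 2.

Finally, $\partial_tF+\frac12\partial_s^2F=0$. Taylor's formula shows that the $l$-th increment of $F$ equals $\eta_l\,\partial_sF$ up to $C_\varepsilon|\eta_l|^3$. Summing proves property 3. ∎

The test is given in Algorithm 1. The constant $A=A(\varepsilon)>4$ is fixed in the proof of Theorem 3.

**Algorithm 1.** An exactly calibrated edge test.

*Input:* a sample in $[-1,1]^p$, a level $\delta$, and $\varepsilon\in(0,1/10]$. Form blocks $I_1,\dots,I_5$ of size $m=\lfloor\varepsilon n\rfloor$, and let $I_6$ contain the remaining observations.

1. Compute the empirical versions $\hat S,\hat\beta,\hat\gamma,\hat L$ on $I_1$. Put $\rho=1/(2\hat L)$ and take $k$ from Lemma 1. If $m=0$, or $\hat S$ is singular, or $16k>m$, draw $U$ uniformly on $[0,1]$ and go to step 7. Otherwise define, for any observation,
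$$\zeta=(\hat L\hat S)^{-1/2}z,\qquad\tilde x=x-\hat\beta^Tz,\qquad\tilde y=y-\hat\gamma^Tz,\qquad\xi=\tilde x\tilde y.$$
2. Add the vectors $\zeta\tilde x$ along $I_2$ until the norm of the sum exceeds $6\sqrt{m/\varepsilon}$ or the block ends. Let $\tau_1$ be the number of terms, and let $\hat a$ be the sum divided by $m$. Obtain $\tau_2$ and $\hat b$ in the same way from $\zeta\tilde y$ on $I_3$.
3. Apply Lemma 1 on $I_4$ to obtain $D$ and $q=q(\hat a,\hat b)$. Put $W=D\tau_1\tau_2/m^2$.
4. Put $R^2=(n/m)\sum_{I_5}\xi^2+A^2\hat L^2$.
5. Along $I_6$, let $s_l$ and $t_l$ be the partial sums of $\xi_l/R$ and $\xi_l^2/R^2$. Let $\tau$ be the first $l$ with $t_l>1-16/A^2$, or $|I_6|$ if there is none.
6. Draw $U\in[0,1]$ from the density
$$g(u)=1+\frac{1-\varepsilon}R\sum_{l\le\tau}\partial_sF(t_{l-1},s_{l-1},u)\,(W\xi_l-q).$$
7. Reject if the p-value $2\min(U,1-U)$ is at most $\delta$.

**Theorem 3.** (Exact calibration at the optimal rate) *For a suitable $A(\varepsilon)$, Algorithm 1 is well defined. There is a constant $C^*_\varepsilon$ such that the following hold for every law in the bounded model.*

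*(a) For every $n$, $U$ is exactly uniform if $\theta=0$. It is stochastically at least uniform if $\theta>0$, and at most uniform if $\theta<0$.*

*(b) If $n\ge C^*_\varepsilon L\log p$ and*
$$|\theta|\ge C^*_\varepsilon\Big(\frac\sigma{\sqrt n}+\frac Ln\Big),$$
*then the p-value is at most $4\varepsilon$ with probability at least $1-C\varepsilon$.*

*(c) If $n\ge C^*_\varepsilon L\log p$, $\sigma\sqrt n\ge C^*_\varepsilon L$ and $|\theta|\le\sigma/\sqrt{\varepsilon n}$, then*
$$\mathbb E|U-\Phi(T)|\le C\sqrt\varepsilon,\qquad\text{where}\quad T=\frac1{\sigma\sqrt n}\sum_{l=1}^ne_lf_l.$$

*Proof.* We choose $A$ large in terms of $\varepsilon$, and choose $C_\varepsilon^*$ last. If the algorithm exits at step 1, then $U$ is conditionally uniform, so for (a) we may assume that it does not.

*The function $g$ is a density.* Applying (2.1) to the empirical law of $I_1$ gives

$$|\zeta|\le1,\qquad|\tilde x|,|\tilde y|\le2\sqrt{\hat L},\qquad|\xi|\le4\hat L$$

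on the whole cube. Since $m\ge16k\ge4\hat L$, step 2 ensures $|\hat a|,|\hat b|\le7/\sqrt{\varepsilon m}$. Lemma 1 then gives $|q|\le C_\varepsilon\hat L/n$.

Also $|\xi_l|/R\le4/A$, so $t_\tau\le1$. For $A$ large enough, Lemma 2 yields

$$\big|g(u)-1-(1-\varepsilon)W\{F(t_\tau,s_\tau,u)-1\}\big|\le C_\varepsilon/A\le\varepsilon. \tag{3.3}$$

Since $0\le W\le1$ and $F\ge0$, we obtain $g\ge0$. Property 2 of Lemma 2 gives $\int g=1$.

*Calibration.* Condition on $I_1$ and $I_5$. Put $a=\mathbb E\zeta\tilde x$, $b=\mathbb E\zeta\tilde y$ and $\Gamma=\mathbb E\zeta\zeta^T$. Subtracting linear functions of $z$ does not change a partial covariance, so

$$\theta=\mathbb E\xi-a^T\Gamma^{-1}b. \tag{3.4}$$

Wald's identity gives $\mathbb E\hat a=a\,\mathbb E\tau_1/m$ and $\mathbb E\hat b=b\,\mathbb E\tau_2/m$. By Lemma 1 and the independence of the blocks, $\mathbb Eq=\mathbb EW\cdot a^T\Gamma^{-1}b$.

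The pair $(W,q)$ is independent of $I_6$. The factor $\mathbf 1\{l\le\tau\}\,\partial_sF(t_{l-1},s_{l-1},u)$ is determined before $\xi_l$ is observed. Hence

$$\mathbb Eg(u)=1+\frac{(1-\varepsilon)\,\theta\,\mathbb EW}R\ \mathbb E\sum_{l\le\tau}\partial_sF(t_{l-1},s_{l-1},u).$$

Integrating over $[u_0,1]$ and using property 2 of Lemma 2 proves (a).

*The first block.* From now on, $n\ge C^*_\varepsilon L\log p$. By (2.1) and (2.2), we have $S/2\preceq\hat S\preceq2S$ with probability at least $1-\varepsilon$.

The average of $S^{-1/2}ze$ over $I_1$ is centered and has mean square at most $L/m$. The same holds with $f$ in place of $e$. By Markov's inequality, with probability at least $1-3\varepsilon$ we have both the preceding matrix inequalities and

$$\|\tilde x-e\|_2^2,\ \|\tilde y-f\|_2^2\le\frac{4L}{\varepsilon m}, \tag{3.5}$$

where the norms are in $L^2(P)$. Condition on such a first block. Then $L/2\le\hat L\le2L$, the algorithm does not exit at step 1, and $\rho I\preceq\Gamma\preceq4\rho I$.

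*The weight.* We have $a^T\Gamma^{-1}a=\|\tilde x-e\|_2^2$, so $m|a|\le4\sqrt{m/\varepsilon}$. Also $\mathbb E|\zeta\tilde x|^2\le2$. By Doob's inequality, the centered partial sums in step 2 exceed $2\sqrt{m/\varepsilon}$ in norm with probability at most $\varepsilon$.

Thus $\mathbb P(\tau_1=m)\ge1-\varepsilon$, and likewise for $\tau_2$. Lemma 1 gives $\mathbb EW\ge1-5\varepsilon$. By (3.3), the total variation distance between $g$ and $F(t_\tau,s_\tau,\cdot)$ is at most $1-W+2\varepsilon$. We can therefore couple $U$ and $N$ so that

$$\big|U-\Phi(s_\tau+\sqrt{1-t_\tau}\,N)\big|\le\varepsilon\quad\text{with probability at least }1-7\varepsilon. \tag{3.6}$$

*The last two blocks.* Equations (2.1), (3.4) and (3.5) give

$$|\mathbb E(\xi-ef)|\le C_\varepsilon L/n,\qquad\|\xi-ef\|_2\le C_\varepsilon L/\sqrt n. \tag{3.7}$$

In particular, $\omega=(n\mathbb E\xi^2)^{1/2}$ is within $C_\varepsilon L$ of $\sqrt{n(\sigma^2+\theta^2)}$.

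We also have $\operatorname{Var}(\xi^2)\le16\hat L^2\,\mathbb E\xi^2$. By Chebyshev's inequality, with probability at least $1-2\varepsilon$, both $(n/m)\sum_{I_5}\xi^2$ and $\sum_{I_6}\xi^2$ differ from their means by at most

$$C_\varepsilon\hat L\omega\le\varepsilon\omega^2+C'_\varepsilon\hat L^2.$$

Here $C'_\varepsilon$ does not depend on $A$. Since $1-5\varepsilon\le|I_6|/n\le1-4\varepsilon$, it follows that

$$R^2\ge(1-\varepsilon)\omega^2+(A^2-C'_\varepsilon)\hat L^2,\qquad\sum_{I_6}\xi^2\le(1-3\varepsilon)\omega^2+C'_\varepsilon\hat L^2.$$

For $A$ large, we get $t_{|I_6|}\le1-2\varepsilon\le1-16/A^2$, so $\tau=|I_6|$. By (3.7), outside a further event of probability $\varepsilon$,

$$\Big|Rs_\tau-\sum_{I_6}ef\Big|\le C_\varepsilon L. \tag{3.8}$$

*Power.* With probability at least $1-\varepsilon$, we have $|\sum_{I_6}ef|\ge n|\theta|/2-\sigma\sqrt{n/\varepsilon}$. On the events above, this gives

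$$|s_\tau|\ge\frac{n|\theta|/2-C_\varepsilon(\sigma\sqrt n+L)}{C_\varepsilon(|\theta|\sqrt n+\sigma\sqrt n+L)}.$$

Under the hypotheses of (b), the right side exceeds $2\Phi^{-1}(1-\varepsilon)$ once $C^*_\varepsilon$ is large. Since $|N|\le\Phi^{-1}(1-\varepsilon)$ with probability $1-2\varepsilon$, (3.6) proves (b).

Under the hypotheses of (c), the same estimates give $R=\sigma\sqrt n\,(1+O(\varepsilon))$ and $1-t_\tau=O(\varepsilon)$, with absolute implied constants. Let $T'$ be the contribution of $I_6$ to $T$. By (3.8), $s_\tau=(1+O(\varepsilon))T'+O(\varepsilon)$. Moreover,

$$\mathbb E|T'|\le1+\varepsilon^{-1/2},\qquad\mathbb E|T-T'|\le\sqrt{5\varepsilon}+5\sqrt\varepsilon.$$

The exceptional events have total probability $O(\varepsilon)$ and $\Phi$ is Lipschitz, so (3.6) proves (c). ∎

**Corollary 1.** (Minimax separation) *Fix $\delta$ and a target power in $(\delta,1)$. Let $r^*$ be the infimum of the $r$ for which some sound test in the bounded model reaches that power at every law with $\alpha\ge1/4$, $\sigma\le1$ and $|\theta|\ge r$. For all sufficiently large $p$,*

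$$r^*\ge\frac1{28}\quad\text{if } n\le c_1p\log p,\qquad\qquad r^*\asymp\frac1{\sqrt n}+\frac pn\quad\text{if } n\ge C_1p\log p.$$

*The constants depend only on $\delta$ and the target power. The same statements hold if only exactly calibrated tests are allowed.*

*Proof.* Apply Theorem 2 with $\alpha_0=1/4$. Apply Theorem 3(a,b) with a sufficiently small fixed $\varepsilon\le\delta/4$. ∎

**Remark 2.** Suppose that $L\log p=o(n)$, $L=o(\sigma\sqrt n)$ and $\theta=O(\sigma/\sqrt n)$. Letting $\varepsilon\to0$ slowly in Theorem 3(c) gives $U-\Phi(T)\to0$ in probability. Since $|ef|\le4L$, Lindeberg's theorem shows that $T-\sqrt n\,\theta/\sigma$ is asymptotically standard normal. The function $ef-\theta$ is the efficient influence function of $\theta$, so the test has the local power of the efficient Wald test. When $\alpha$ and $\sigma$ are bounded below, the condition on the dimension is $p=o(\sqrt n)$.

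**Remark 3.** Count a spectral decomposition as $O(p^3)$ operations and an evaluation of $\partial_sF$ as one. Step 6 can use rejection sampling, since $g\le C_\varepsilon$ by (3.3). For fixed $\varepsilon$, the expected cost given the data is $O(np^2+k^2p^3)$. The second term arises only when $16k\le n$. For $\alpha$ bounded below and $n\ge C^*_\varepsilon L\log p$, the cost is $O(np^2+p^5\log^2p)$ with probability at least $1-\varepsilon$.

## 4. Analytic Examples

We illustrate the results with two calculations. No simulations are reported.

*A collider.* Let $x,y,r$ be independent fair signs, and let $w=(x+y+r)/3$. Then $\theta=-1/3$ and the partial correlation is $-1/2$. If the range of $w$ is not declared, then $\theta_0=0$ and the extreme bounds are $[-1/3,0]$. No sound test detects this edge at any sample size. Declaring $|w|\le1$ makes it detectable. More generally, with one unrestricted conditioning variable, an edge is detectable exactly when $\theta\theta_0>0$.

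*Nearly independent signs.* At the uniform law on $\{-1,1\}^p$, the covariance of the upper triangle of $\hat\Sigma$ has largest eigenvalue asymptotic to $1/n$ and trace asymptotic to $p(p-1)/(2n)$. Write $z_\delta=\Phi^{-1}(1-\delta/2)$. For fixed $p$, the two thresholds of Bounliphone and Blaschko, with their choice $\mu=1$, are asymptotic to

$$z_\delta\sqrt{2p/n}\qquad\text{and}\qquad z_\delta\sqrt{p^2(p-1)/n}.$$

By Remark 2, the effective threshold of Algorithm 1 is $z_\delta/\sqrt n$.

## 5. Discussion

The three obstructions have different causes. In Theorem 1, rare and distant observations act as a ridge penalty, so the data cannot rule out any of the regressions in Leamer's family. In Theorem 2(a), the cube limits the leverage of such observations to order $L$, and the blind interval shrinks to width of order $L/n$. The null laws there are well conditioned, so knowing a lower bound on $\alpha$ would not help. In Theorem 2(b), a single direction missing from the sample may account for the whole edge, and excluding this is a coupon collector problem.

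Algorithm 1 is randomized and its constants are large. It establishes what is attainable and is not tuned for practice. We have not optimized the dependence on $\delta$, which matters when many edges are tested together. Nor have we determined the optimal rate in the setting of Theorem 1.

## 6. Conclusion

With bounded endpoints, a sound test can detect precisely the edges that survive extreme bounds analysis over the unrestricted variables. When all variables are bounded, soundness over well-conditioned alternatives requires order $p\log p$ observations and a separation of order $n^{-1/2}+p/n$. Exact calibration and polynomial running time are both available at these rates.

## Appendix A. Derivation of the U-statistic for the inverse

We prove Lemma 1. By homogeneity, take $u$ and $v$ to be unit vectors. Define

$$A_t=I-\zeta_t\zeta_t^T,\qquad E_t=A_t\cdots A_1,\qquad E_0=I,$$

and the two kernels

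$$D_0=\det(I-E_{k+1}),\qquad Q_0=\Big(\sum_{t=0}^kE_t\Big)\operatorname{adj}(I-E_k).$$

We compute their means in A.1, dominate them by supermartingales in A.2, and obtain bounded estimators in A.3.

### A.1 The means of the kernels

Let $\Lambda(M)$ be the map induced by $M$ on the exterior algebra of $\mathbb R^d$, and let $\Lambda_r(M)$ be its restriction to degree $r$. Write $\operatorname{str}=\sum_r(-1)^r\operatorname{tr}_r$. Let $c_v$ denote exterior multiplication by $v$, with adjoint $c_v^*$. We use the multiplicativity of $\Lambda$ and the standard identities

$$\operatorname{str}\Lambda(M)=\det(I-M),\qquad\Lambda(I-vu^T)=I-c_vc_u^*,$$
$$c_u^*c_v+c_vc_u^*=(u^Tv)I,\qquad c_u^*\Lambda(M)=\Lambda(M)c^*_{M^Tu}.$$

Let $\Lambda'$ be the linear extension of $vu^T\mapsto c_vc_u^*$. If $M$ is symmetric with eigenvalues $\lambda_j$, then the degree $r$ part $\Lambda'_r(M)$ has eigenvalues $\lambda_K=\sum_{j\in K}\lambda_j$, for $|K|=r$.

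The first two identities give

$$\operatorname{str}[\Lambda(M)(I-c_vc_u^*)]=\det(I-M+Mvu^T)=\det(I-M)+u^T\operatorname{adj}(I-M)Mv.$$

Combining this with the third identity yields

$$u^T\operatorname{adj}(I-M)v=\operatorname{str}[\Lambda(M)c_u^*c_v]. \tag{A.1}$$

The fourth identity then gives

$$u^TE_t\operatorname{adj}(I-E_k)v=\operatorname{str}[\Lambda(A_k\cdots A_{t+1})\,c_u^*\,\Lambda(E_t)\,c_v].$$

The factors are independent, and $\mathbb E\Lambda(A_t)=I-\Lambda'(\Gamma)$. In an eigenbasis of $\Gamma$, with eigenvalues $\lambda_j$, the matrix $\mathbb EQ_0$ is therefore diagonal, and

$$(\mathbb EQ_0)_{jj}=\sum_{K\not\ni j}(-1)^{|K|}\sum_{t=0}^k(1-\lambda_K)^{k-t}(1-\lambda_K-\lambda_j)^t.$$

Multiplying by $\lambda_j$ makes the inner sum telescope. We obtain

$$\Gamma\,\mathbb EQ_0=(\mathbb ED_0)\,I,\qquad\mathbb ED_0=\sum_K(-1)^{|K|}(1-\lambda_K)^{k+1}. \tag{A.2}$$

Since $\sum_j\lambda_j\le1$, we may regard $\lambda_j$ as the probability of drawing coupon $j$. By inclusion–exclusion, $\mathbb ED_0$ is the probability of collecting all $d$ coupons in $k+1$ draws. If $\Gamma\succeq\rho I$, it is at least $1-de^{-\rho k}\ge1-\varepsilon$.

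### A.2 Supermartingale bounds

Put $Z=\sum_{r\ge1}\|\Lambda_r(E_k)\|_*$, where $\|\cdot\|_*$ is the nuclear norm. Each $A_t$ is a contraction, and (A.1) gives $\|\operatorname{adj}(I-E_k)-I\|\le Z$. Hence

$$0\le D_0\le1+Z,\qquad|u^TQ_0v|\le\sum_{t=0}^k|E_tv|+(k+1)Z. \tag{A.3}$$

Fix the $16k$ observed vectors, and suppose that $G=\sum\zeta\zeta^T\succeq4\rho kI$. Reveal them in uniformly random order. All supermartingales below refer to this process for $0\le t\le k$. Define

$$B_t=G^{-1/2}\Big(\sum_{l\le t}\zeta_l\zeta_l^T\Big)G^{-1/2},\qquad\kappa=\frac{\rho k}4\ge16\log\frac p\varepsilon.$$

Let $h_r(t)$ be the sum of the $r$ largest eigenvalues of $B_t$. It is nondecreasing in $t$.

*Contraction of the product.* The conditional mean of $\zeta_{t+1}\zeta_{t+1}^T$ is $G^{1/2}(I-B_t)G^{1/2}/(16k-t)$. This matrix has the same eigenvalues as

$$\frac{(I-B_t)^{1/2}G(I-B_t)^{1/2}}{16k-t}\succeq\frac\rho4(I-B_t).$$

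Its $r$ smallest eigenvalues therefore sum to at least $\rho(r-h_r(t))/4$. Since $0\preceq\Lambda_r(A_{t+1})\preceq I$,

$$\mathbb E_t\,\Lambda_r(A_{t+1})^2\preceq\mathbb E_t\,\Lambda_r(A_{t+1})\preceq e^{-\rho(r-h_r(t))/4}I.$$

Put $b_r(t)=\exp\{\frac\rho4\sum_{l<t}(r-h_r(l))\}$. Then

$$M_r(t)=b_r(t)\|\Lambda_r(E_t)\|_F^2\qquad\text{and}\qquad J(t)=b_1(t)^{1/2}|E_tv|$$

are supermartingales, the second by Jensen's inequality. They start at $\binom dr$ and $1$.

*Depletion of the sample.* We use the trace exponential method of Ahlswede and Winter (2002). The increment $\Delta=B_{t+1}-B_t$ has rank at most one and norm at most $1/(4\rho k)$. Thus $0\preceq\kappa\Lambda'_r(\Delta)\preceq I$, and so $e^{\kappa\Lambda'_r(\Delta)}\preceq I+2\kappa\Lambda'_r(\Delta)$. Also $\mathbb E_t\Delta\preceq I/(8k)$. The Golden–Thompson inequality $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ now shows that

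$$N_r(t)=e^{-\kappa rt/(4k)}\operatorname{tr}\exp\{\kappa\Lambda'_r(B_t)\}$$

is a positive supermartingale starting at $\binom dr$.

*Combining the two.* We have $b_r(k)\ge e^{\kappa(r-h_r(k))}$ and $N_r(k)\ge e^{\kappa h_r(k)-\kappa r/4}$. Hence

$$\|\Lambda_r(E_k)\|_F^2\le e^{-3\kappa r/4}M_r(k)N_r(k).$$

It follows that $Z\le Y(k)$, where $Y$ is the positive supermartingale

$$Y(t)=\sum_{r=1}^d\binom dr^{1/2}e^{-\kappa r/4}\,\frac{M_r(t)+N_r(t)}2.$$

Its initial value satisfies $Y(0)\le\sum_{r\ge1}(d^{3/2}e^{-\kappa/4})^r\le2\varepsilon^2e^{-\kappa/8}$. In particular, $Y(0)\le\varepsilon$ and $(k+1)Y(0)\le1/\rho$.

If $h_1(k)\le1/2$, then $|E_tv|\le e^{-\rho t/16}J(t)$ for every $t$. Otherwise $N_1(k)\ge e^{\kappa/4}$, so $|E_tv|\le1\le2Y(k)$. By (A.3), the quantities $D_0$ and $|u^TQ_0v|$ are thus bounded by the values at time $k$ of the positive supermartingales

$$\Psi_1(t)=1+Y(t),\qquad\Psi_2(t)=\sum_{l=0}^ke^{-\rho l/16}J(\min(l,t))+3(k+1)Y(t),$$

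respectively. Their initial values are at most $1+\varepsilon$ and $20/\rho$.

### A.3 Bounded evaluation in polynomial time

For an ordering of the observations, let $\chi$ be the indicator that the last $8k$ vectors satisfy $\sum\zeta\zeta^T\succeq4\rho kI$. If $G\not\succeq4\rho kI$, then $\chi=0$ for every ordering, and we return $D=q=0$.

Otherwise, for each $\Psi\in\{\Psi_1,\Psi_2\}$, generate an ordering as follows. At each of the first $k$ steps, choose an unused observation with probability proportional to the value of $\Psi$ that it would produce. Order the remaining observations uniformly. The likelihood ratio of the uniform ordering to this one is

$$\ell=\prod_{t<k}\frac{\mathbb E_t\Psi(t+1)}{\Psi(t+1)}\le\frac{\Psi(0)}{\Psi(k)}.$$

Using the ordering for $\Psi_1$ in the first formula and the ordering for $\Psi_2$ in the second, return

$$D=\frac{\ell\,\chi D_0}{1+\varepsilon},\qquad q(u,v)=\frac{\ell\,\chi\,u^TQ_0v}{1+\varepsilon}.$$

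The bounds of A.2 prove property 1.

Given the data, the means of $D$ and $q$ are the U-statistics of $\chi D_0$ and $\chi\,u^TQ_0v$, divided by $1+\varepsilon$. For independent observations, $\chi$ is independent of $(D_0,Q_0)$. Thus (A.2) proves property 2.

If $\Gamma\succeq\rho I$, then (2.2) gives $\mathbb E\chi\ge1-de^{-\rho k}\ge1-\varepsilon$. Hence $\mathbb ED\ge(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$, which is property 3.

Finally, up to known scalars, $M_r(t)$ and $N_r(t)$ are elementary symmetric polynomials in the eigenvalues of $E_t^TE_t$ and $e^{\kappa B_t}$. Each candidate value of $\Psi$ therefore costs $O(d^3)$, and there are $O(k^2)$ candidates in all. ∎

## References

- Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time. *J. Mach. Learn. Res.* 18.
- Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.
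- Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.
- Bertanha, M. and Moreira, M. J. (2020). Impossible inference in econometrics: theory and applications. *J. Econometrics* 218.
- Bounliphone, W. and Blaschko, M. B. (2016). A U-statistic approach to hypothesis testing for structure discovery in undirected graphical models. arXiv:1604.01733.
- Chamberlain, G. and Leamer, E. E. (1976). Matrix weighted averages and posterior bounds. *J. Roy. Statist. Soc. B* 38.
- Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Chang, W., Kuchibhotla, A. K. and Rinaldo, A. (2023). Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
- Dereziński, M. and Mahoney, M. W. (2019). Distributed estimation of the inverse Hessian by determinantal averaging. arXiv:1905.11546.
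- Dereziński, M., Warmuth, M. K. and Hsu, D. (2022). Unbiased estimators for random design regression. *J. Mach. Learn. Res.* 23.
- Derumigny, A., Girard, L. and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.
- Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. *J. Econometrics* 177.
- Leamer, E. E. (1983). Let's take the con out of econometrics. *Amer. Econ. Rev.* 73.
- Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108.
- Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.
- McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.
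- Popordanoska, T., Tiulpin, A., Bounliphone, W. and Blaschko, M. B. (2022). On confidence intervals for precision matrices and the eigendecomposition of covariance matrices. arXiv:2208.11977.
- Romano, J. P. (2004). On non-parametric testing, the uniform behaviour of the t-test, and related problems. *Scand. J. Statist.* 31.
- Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Ann. Statist.* 28.
- Shafer, G. and Vovk, V. (2001). *Probability and Finance: It's Only a Game!* Wiley.
- Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wen, K., Wang, T. and Wang, Y. (2022). Residual permutation test for regression coefficient testing. arXiv:2211.16182.
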